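# A low-rank Richardson iteration with quasi-optimal ranks for multidimensional radiative transfer on Cartesian grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for stationary radiative transfer aim to avoid a cost proportional to the product of the numbers $J$ of spatial and $N$ of angular unknowns. Guarantees on both error and rank are known in slab geometry. We prove such guarantees in every dimension $d\ge2$, for a cube with vacuum boundary conditions, bounded measurable cross sections and a low-rank source. The equation is discretized in integral form on a uniform grid of width $h$.

For any $r$, a randomized iteration returns an approximation of rank at most $r$. Its root mean square error in a weighted $L^2$ energy norm is bounded by a constant times the sum of the best rank-$r$ error, the approximation error of the discrete spaces and a tolerance. If $N=O(h^{1-d})$, the source has rank $O(r)$ and the angular scattering matrix can be applied in $O(J)$ operations, the total cost is $O(r^2J)$ up to logarithmic factors.

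The constants depend on the medium but not on the meshes. They are also independent of the Knudsen number if the total cross section is bounded below and the scattering operator has a spectral gap. The preconditioner is not approximated by Kronecker products. It is accessed only through partial contractions, which reduce to fast Fourier transforms.

**Key words.** radiative transfer, low-rank methods, rank control, preconditioning, randomized range finder, diffusion limit

**AMS subject classifications.** 65F08, 65F10, 65F55, 65R20

## 1. Introduction

The passage of photons or neutrons through an absorbing and scattering medium is described by the radiative transfer equation

$$
s\cdot\nabla u+\sigma_tu=\sigma_s\mathcal Ku+q\quad\text{on }D\times S, \tag{1.1}
$$

$$
u(x,s)=0\quad\text{for }x\in\partial D,\ \mathbf n(x)\cdot s<0. \tag{1.2}
$$

Here $D\subset\mathbb R^d$, $S$ is the unit sphere and $\mathbf n$ is the outer normal. The total cross section is $\sigma_t=\sigma_a+\sigma_s$, and the scattering operator $\mathcal K$ acts on the direction $s$. A product discretization of width $h$ has $JN\sim h^{-d}h^{1-d}$ unknowns, which is $h^{-5}$ in three dimensions.

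Several approaches reduce this cost. Sparse tensor products [19] exploit mixed regularity. Integral formulations eliminate the angle when the scattering kernel has few modes. They are solved by multipole methods [17], by skeletonization or, for constant $\sigma_t$, by the fast Fourier transform (FFT) [5]. Low-rank methods instead approximate $u$ by $\sum_{i\le r}v_i(x)w_i(s)$; see [4, 16]. Recent multidimensional solvers combine low-rank formats with diffusion synthetic acceleration and, in most cases, with sweeps along sampled directions [6, 7, 9, 10]. They perform well in experiments. The convergence estimate in [9], however, assumes a bound on the compression error that the algorithm does not enforce. We know of no result bounding the ranks and cost of these solvers in terms of the best approximation of $u$.

The closest rigorous work is that of Bachmayr, Bardin and Schlottbom [2] for plane-parallel geometry. There the Riesz map of the even-parity energy space is a Kronecker sum. Exponential sums turn it into a preconditioner of low Kronecker rank, and the thresholded iteration of [3] yields quasi-optimal ranks. This argument has three limitations.

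- It relies on the slab. In higher dimensions the Riesz map has symbol $1+(s\cdot\xi)^2$ and is not a Kronecker sum.
- Its bound on the iteration count grows like $\varepsilon^{-2}$ as the Knudsen number $\varepsilon$ tends to zero. The treatment of diffusive problems is left open in [2].
- Ranks are compared with those of a transformed solution, not with those of the intensity.

We address all three on the unit cube. Let $e_r(u)$ be the best rank-$r$ error of $u$ in the norm $\|\cdot\|_E$ defined in (2.2). Let $A_h$ be the approximation error (3.7) of the discrete spaces. Given $r$ and a tolerance $\eta$, our algorithm returns $v$ of rank at most $r$ with

$$
\big(\mathbb E\|u-v\|_E^2\big)^{1/2}\le 10\kappa\, e_r(u)+11\kappa^2A_h+7\eta .
$$

No decay of singular values and no smoothness of the coefficients is assumed. The number $\kappa$ is an explicit parameter of the medium. It does not depend on $\varepsilon$ if $\sigma_t$ is bounded below and $\mathcal K$ has a spectral gap.

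Suppose that $N=O(h^{1-d})$, that $q$ has rank $O(r)$, and that the angular scattering matrix can be applied in $O(J)$ operations. Then the whole computation takes

$$
O\big(\kappa^5r^2J\log J\,\log^2(\kappa Q/\eta)\big)
$$

operations, where $Q$ is the size of the source (Theorem 5.3). For fixed $\kappa$, this exceeds the size of the output only by a factor $r$ and logarithms. An adaptive version finds the rank by itself (Theorem 5.4).

The main observation is that a low-rank iteration does not need a preconditioner that preserves low rank. We precondition with transport in a homogeneous medium. Applied to a rank-one matrix, this operator generally produces a matrix of high rank. Nevertheless, that matrix and its transpose can be multiplied by a vector in near-linear time. Such products suffice to compress the next iterate without forming it.

Several ingredients come from earlier work. Iterating around a homogeneous medium by FFT is due to Moulinec and Suquet [14], with a low-rank variant for elliptic homogenization in [18]. A constant majorant of the cross section underlies Woodcock's delta tracking [20]. Our scalar preconditioner is related to diffusion synthetic acceleration [1]. Compression uses the range finder of [8], which has been applied to implicitly given products in [12] and to matrix equations in [15]. Enlarging the working rank to make truncation almost nonexpansive is an idea from iterative hard thresholding [11]. What is new is the fast contraction of the transport operator with arbitrary angular factors, and the resulting bounds on error, rank and cost.

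Section 2 introduces the discretization, and Section 3 analyzes the preconditioner. Section 4 treats the rank-controlled iteration. Section 5 gives its realization and the main theorems. Section 6 discusses extensions and limitations.

## 2. Integral formulation and Galerkin approximation

### 2.1. Function spaces

Let $D=(0,1)^d$ with $d\ge2$. Let $\nu$ be a probability measure on $S$ that is invariant under $s\mapsto-s$ and satisfies $\int ss^T\,d\nu=I/d$. It may be the normalized surface measure or a discrete ordinates rule. In the latter case $u$ is the discrete ordinates solution, and the quadrature error is not part of our estimates.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(D\times S;dx\,d\nu)$. We regard $L^2(D)$ as a subspace of $H$. The orthogonal projector onto it is $\mathcal Sv=\int v\,d\nu$, and $\mathcal S^\perp=I-\mathcal S$.

**Assumption 2.1.** The cross sections are bounded and measurable, with $0\le\sigma_a\le\sigma_t\not\equiv0$, and $q\in H$. The operator $\mathcal K$ is self-adjoint on $L^2(S,\nu)$, with $\mathcal K1=1$ and $g:=\|\mathcal K-\mathcal S\|\le1$.

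The collision operator $\mathcal C=\sigma_t-\sigma_s\mathcal K$ commutes with $\mathcal S$ and satisfies

$$
\sigma_a\mathcal S+(1-g)\sigma_t\mathcal S^\perp\le\mathcal C\le\sigma_a\mathcal S+(1+g)\sigma_t\mathcal S^\perp. \tag{2.1}
$$

With infima understood as essential infima, put

$$
\beta=(1+g)\|\sigma_t\|_\infty,\qquad \kappa_t=\frac{\beta}{(1-g)\inf\sigma_t}\in[1,\infty].
$$

We fix $\alpha\in(0,\beta]$ and $\kappa\ge1$ according to any applicable row of the following table.

| Case | Condition | $\alpha$ | $\kappa$ |
|---|---|---|---|
| (A) | $\kappa_t<\infty$, $\inf\sigma_a>0$ | $\Vert\sigma_a\Vert_\infty$ | $\max\{\kappa_t,\ \alpha/\inf\sigma_a\}$ |
| (B) | $\kappa_t<\infty$ | $\max\{\Vert\sigma_a\Vert_\infty,\ \min\{\beta,\beta^{-1}\}\}$ | $400d^2\kappa_t(2+\beta\Vert\sigma_a\Vert_\infty)^2$ |
| (C) | none | $\beta$ | $2(1+d\beta^2)$ |

Case (B) allows purely scattering regions, and case (C) allows voids.

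Let $\gamma=\beta-\alpha$. The reference collision operator and the associated norms are

$$
\mathcal C_0=\alpha\mathcal S+\beta\mathcal S^\perp=\beta-\gamma\mathcal S,\qquad \|v\|_E^2=(\mathcal C_0v,v),\qquad \|f\|_*^2=(\mathcal C_0^{-1}f,f). \tag{2.2}
$$

By (2.1), the operator $\mathcal B=\mathcal C_0-\mathcal C$ satisfies $0\le\mathcal B\le\mathcal C_0$. Hence

$$
\|\mathcal Bv\|_*\le\|v\|_E. \tag{2.3}
$$

We define $e_r(v)$ as the infimum of $\|v-w\|_E$ over all sums $w$ of $r$ products of a function of $x$ and a function of $s$.

The diffusive scaling is

$$
(\sigma_t,\sigma_a,q)\mapsto(\sigma_t/\varepsilon,\ \varepsilon\sigma_a,\ \varepsilon q),\qquad 0<\varepsilon\le1. \tag{2.4}
$$

In cases (A) and (B) it leaves $\kappa$ unchanged.

**Remark 2.2.** In case (A), $\kappa^{-1}\|v\|_E^2\le(\mathcal Cv,v)\le\|v\|_E^2$. For isotropic scattering and even $q$, the even and odd parts of the solution satisfy $\sigma_tu^-=-s\cdot\nabla u^+$. Then $(\mathcal Cu,u)$ is the volume part of the even-parity energy in [2]. Here the derivative of $u^+$ is approximated through the odd part, rather than by differentiating the approximation.

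### 2.2. Integral formulation

Functions on $D$ are extended by zero, and a hat denotes the unitary Fourier transform in $x$. Define

$$
\mathcal Gf(x,s)=\int_0^\infty e^{-\beta t}f(x-ts,s)\,dt,\qquad x\in D.
$$

This is the solution of $(s\cdot\nabla+\beta)w=f$ with zero inflow. Therefore (1.1)–(1.2) is equivalent to

$$
u=\mathcal G(\gamma\mathcal Su+\mathcal Bu+q). \tag{2.5}
$$

The function $\mathcal Gf$ is the restriction to $D$ of the function with transform $\hat f/(\beta+is\cdot\xi)$. The real part of this multiplier equals $\beta$ times its squared modulus. Consequently

$$
\beta\|\mathcal Gf\|^2\le(f,\mathcal Gf). \tag{2.6}
$$

### 2.3. Galerkin approximation

Let $X_h$ consist of the discontinuous piecewise polynomials of degree at most $p\ge0$ in each variable, on the uniform grid of width $h=1/n$. Its dimension is $J=(p+1)^dn^d$.

Let $Y_N$ consist of the piecewise constants on a partition $\omega_1,\dots,\omega_N$ of the support of $\nu$, with

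$$
\nu(\omega_l)>0,\qquad \sum_l(\operatorname{diam}\omega_l)^{d-1}\le c_S.
$$

Shape-regular partitions of the sphere qualify, as do the single nodes of a quadrature rule. Constants in $O(\cdot)$ depend only on $d$, $p$ and $c_S$ unless stated otherwise.

Let $\Pi$ be the orthogonal projector onto $H_h=X_h\otimes Y_N$. It does not increase ranks. It commutes with $\mathcal S$, so it is also orthogonal for $\|\cdot\|_E$ and $\|\cdot\|_*$. With $\mathcal G_h=\Pi\mathcal G\Pi$, the discrete problem is to find $u_h\in H_h$ such that

$$
u_h=\mathcal G_h(\gamma\mathcal Su_h+\mathcal Bu_h+q). \tag{2.7}
$$

### 2.4. Structure of the system matrices

We use the orthonormal basis $\psi_\mu(x-hi)$ of $X_h$. Here $i\in\{0,\dots,n-1\}^d$ labels the cell, and $\mu$ labels the $(p+1)^d$ local functions. For $Y_N$ we use the normalized indicator functions of the $\omega_l$.

A function $v\in H_h$ then corresponds to a matrix $\mathbf V\in\mathbb R^{J\times N}$. The constant function of $s$ corresponds to a unit vector $\mathbf e\in\mathbb R^N$, and

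$$
\|v\|_E=\|\mathbf V\mathbf D\|_F,\qquad \mathbf D=\sqrt\beta\,\mathbf I-(\sqrt\beta-\sqrt\alpha)\,\mathbf e\mathbf e^T.
$$

The matrix $\mathbf D$ acts on the angle alone and does not change ranks. Best low-rank approximations of $v$ in $\|\cdot\|_E$ are therefore given by the singular value decomposition (SVD) of $\mathbf V\mathbf D$.

Let $\mathbf M(\sigma)$ be the block diagonal mass matrix with weight $\sigma$. Let $\mathbf K$ and $\mathbf F_q$ represent $\mathcal K$ and $\Pi q$. Then $\Pi(\mathcal Bv+q)$ has the matrix

$$
\mathbf F=\mathbf M(\beta-\sigma_t)\mathbf V+\mathbf M(\sigma_s)\mathbf V\mathbf K-\gamma\mathbf V\mathbf e\mathbf e^T+\mathbf F_q. \tag{2.8}
$$

The operator $\mathcal G_h$ acts on matrices by

$$
[\mathbf G(\mathbf F)]_{(i,\mu),l}=\sum_{i',\mu'}T^{\mu\mu'}_{i-i',l}\,\mathbf F_{(i',\mu'),l}, \tag{2.9}
$$

where, for $k\in\mathbb Z^d$ with $|k|_\infty<n$,

$$
T^{\mu\mu'}_{k,l}=\frac1{\nu(\omega_l)}\int_{\omega_l}\int_0^\infty e^{-\beta t}\int_{\mathbb R^d}\psi_\mu(x-hk)\,\psi_{\mu'}(x-ts)\,dx\,dt\,d\nu(s).
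$$

**Lemma 2.3.** *Each matrix $T^{\mu\mu'}$ has $O(J+nN)$ nonzero entries.*

*Proof.* Fix $s_l\in\omega_l$ and put $\delta_l=\operatorname{diam}\omega_l$. A nonzero entry requires $|hk-ts|_\infty<h$ for some $t\ge0$ and $s\in\omega_l$. This forces $t<\sqrt d$. Hence $k$ lies within distance $\sqrt d\,(1+n\delta_l)$ of the segment $[0,\sqrt d\,n]\,s_l$. This tube contains $O(n+n^d\delta_l^{d-1})$ lattice points. Summing over $l$ gives the claim. ∎

## 3. Preconditioning via a homogeneous reference medium

The results of Sections 3.1 and 3.2, and Theorem 3.4, also hold for $\Pi=I$ and $X_h=L^2(D)$, with the same proofs. In that case we drop the subscript $h$.

### 3.1. The reference problem

**Lemma 3.1.** *For $f\in H$, the equation $w=\mathcal G_h(\gamma\mathcal Sw+f)$ has a unique solution $w=\Gamma_hf$. It satisfies*

$$
\|w\|_E^2\le(f,w),\qquad \|w\|_E\le\|\Pi f\|_*.
$$

*Proof.* Inequality (2.6) carries over to $\mathcal G_h$. Thus $\gamma\|\mathcal G_h\|\le\gamma/\beta<1$, which gives unique solvability. It also gives $\beta\|w\|^2\le\gamma\|\mathcal Sw\|^2+(f,w)$, which is the first estimate. The second follows since $w=\Pi w$. ∎

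The reference problem reduces to an equation for the scalar flux. For $\phi,\psi\in L^2(D)$ put

$$
a(\phi,\psi)=\beta(\phi-\gamma\mathcal G\phi,\psi),\qquad m(t)=\frac{t^2}{\beta^2+t^2},\qquad M(\xi)=\int_Sm(s\cdot\xi)\,d\nu.
$$

The symmetry of $\nu$ gives $\int\beta(\beta\pm is\cdot\xi)^{-1}d\nu=1-M(\xi)$. So $a$ is symmetric, and

$$
\|\psi\|_a^2:=a(\psi,\psi)=\int_{\mathbb R^d}(\alpha+\gamma M)\,|\hat\psi|^2\,d\xi. \tag{3.1}
$$

**Lemma 3.2.** *For $\psi\in L^2(D)$,*

$$
\|\beta\mathcal G\psi\|_E\le\|\psi\|_a,\qquad\|\beta\mathcal G^*\psi\|_E\le\|\psi\|_a. \tag{3.2}
$$

*The scalar flux $\phi=\mathcal S\Gamma_hf\in X_h$ is characterized by*

$$
a(\phi,\psi)=\beta(\mathcal G_hf,\psi)\quad\text{for all }\psi\in X_h, \tag{3.3}
$$

*and it satisfies $\|\phi\|_a\le\|\Pi f\|_*$.*

*Proof.* Let $\hat z=\beta\hat\psi/(\beta\pm is\cdot\xi)$. Then

$$
\int|\hat z|^2d\nu=(1-M)|\hat\psi|^2,\qquad \mathcal S\hat z=(1-M)\hat\psi.
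$$

Thus the squared $E$-norm of $z$, taken over $\mathbb R^d\times S$, equals

$$
\int\big[\beta(1-M)-\gamma(1-M)^2\big]|\hat\psi|^2=\int(1-M)(\alpha+\gamma M)|\hat\psi|^2\le\|\psi\|_a^2.
$$

Restriction to $D$ does not increase it, which proves (3.2).

Testing the reference equation with $\beta\psi$ gives (3.3). Taking $\psi=\phi$ and using (3.2), we obtain $\|\phi\|_a^2=(\Pi f,\beta\mathcal G^*\phi)\le\|\Pi f\|_*\|\phi\|_a$. ∎

### 3.2. Spectral equivalence for the scalar flux equation

Let $c_j(\psi)$, $j\in\mathbb N^d$, be the coefficients of $\psi$ in the orthonormal basis $2^{d/2}\prod_i\sin(\pi j_ix_i)$. Define

$$
b(\psi,\psi)=\sum_j\Big(\alpha+\gamma\sum_{i=1}^dm(\pi j_i)\Big)c_j(\psi)^2.
$$

**Lemma 3.3.** *For all $\psi\in L^2(D)$,*

$$
\frac{1}{5d^2}\,b(\psi,\psi)\le a(\psi,\psi)\le b(\psi,\psi), \tag{3.4}
$$

$$
\int M|\hat\psi|^2\,d\xi\ge M_0\|\psi\|^2,\qquad M_0=\frac1{5d(1+\beta^2)}. \tag{3.5}
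$$

*Proof.* We start in one variable. For $v\in L^2(0,1)$ put

$$
k_0=\int m|\hat v|^2\,d\xi,\qquad k_1=\sum_jm(\pi j)c_j(v)^2.
$$

We claim that $k_0\le k_1\le5k_0$.

Let $w=\frac\beta2e^{-\beta|\cdot|}*v$, so that $w-\beta^{-2}w''=v$ on $\mathbb R$. Comparing symbols shows that

$$
k_0=\|v\|^2-(v,w)=\|v-w\|_{L^2(\mathbb R)}^2+\beta^{-2}\|w'\|_{L^2(\mathbb R)}^2.
$$

Outside $(0,1)$ the function $w$ is a decaying exponential. That region contributes $B:=\beta^{-1}(w(0)^2+w(1)^2)$ to the last expression. Hence $B\le k_0$.

Let $z$ solve $z''=\beta^2z$ on $(0,1)$ with the boundary values of $w$. Then $w-z$ solves the Dirichlet problem with right-hand side $v$, so $k_1=\|v\|^2-(v,w-z)$. Integrate by parts, using $w'(0)=\beta w(0)$ and $w'(1)=-\beta w(1)$. This gives

$$
k_1-k_0=(v,z)=\beta^{-2}\big[zz'\big]_0^1+B.
$$

Expanding $z$ in $\cosh\beta(x-\frac12)$ and $\sinh\beta(x-\frac12)$ yields $0\le\beta^{-2}[zz']_0^1\le B\coth(\beta/2)$. Hence

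$$
k_0\le k_1\le(2+\coth(\beta/2))\,k_0,
$$

which proves the claim for $\beta\ge1$. For $\beta<1$ we have $(v,w)\le\frac12\|v\|^2$, so $k_1\le\|v\|^2\le2k_0$.

In $d$ variables, the moment condition on $\nu$ gives $m(|\xi|)/d\le M(\xi)\le m(|\xi|)$. It follows that

$$
d^{-2}\sum_im(\xi_i)\le M(\xi)\le\sum_im(\xi_i).
$$

Apply the claim in each variable and integrate over the others. We obtain

$$
\frac1{5d^2}\sum_{j}\sum_im(\pi j_i)c_j(\psi)^2\le\int M|\hat\psi|^2\le\sum_{j}\sum_im(\pi j_i)c_j(\psi)^2.
$$

This implies (3.4). It also implies (3.5), because $m(\pi j_i)\ge(1+\beta^2)^{-1}$. ∎

### 3.3. Contraction and discretization error

Problem (2.7) is the fixed point equation of the preconditioned Richardson map

$$
\Phi(v)=\Gamma_h(\mathcal Bv+q).
$$

**Theorem 3.4.** *In each of the cases (A), (B) and (C),*

$$
\|\Gamma_h\mathcal Bv\|_E\le(1-\kappa^{-1})\|v\|_E\quad\text{for all }v\in H. \tag{3.6}
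$$

*In particular, (2.5) and (2.7) are uniquely solvable, and $\|u_h\|_E\le\kappa Q$, where $Q:=\|\Pi q\|_*$.*

*Proof.* *Case (A).* By (2.1), $0\le\mathcal B\le(1-\kappa^{-1})\mathcal C_0$. Now apply Lemma 3.1.

*Case (C).* Here $\Gamma_h=\mathcal G_h$ and $\|\mathcal B\|\le\beta$. On each chord of $D$, the function $w=\mathcal Gf$ vanishes at the entry point and solves $w'+\beta w=f$. Chords have length at most $\sqrt d$, so

$$
\|f\|^2\ge\|w'\|^2+\beta^2\|w\|^2\ge(d^{-1}+\beta^2)\|w\|^2.
$$

Thus $\beta^2\|\mathcal G\|^2\le1-(1+d\beta^2)^{-1}$, which implies (3.6).

*Case (B).* Put $\mathcal R=\Gamma_h\mathcal C_0$. By Lemma 3.1, $\|\mathcal Ry\|_E^2\le(\mathcal C_0y,\mathcal Ry)$. Therefore

$$
\|\mathcal Ry\|_E^2+\|y-\mathcal Ry\|_E^2\le\|y\|_E^2\quad\text{for all }y\in H.
$$

The operator $\mathcal T=\beta\mathcal S\mathcal G_h\mathcal S$ on $L^2(D)$ is symmetric, and its spectrum lies in $[0,1-M_0]$ by (3.5). For $\psi\in L^2(D)$, the reference equation gives $\mathcal S\Gamma_h\psi=(\beta-\gamma\mathcal T)^{-1}\mathcal T\psi$. Hence

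$$
\mathcal S(\psi-\mathcal R\psi)=\beta(\beta-\gamma\mathcal T)^{-1}(I-\mathcal T)\psi.
$$

On the spectrum of $\mathcal T$,

$$
\frac{\beta-\gamma t}{\beta(1-t)}\le1+\frac{\alpha}{\beta M_0}\le1+5d(1+\alpha\beta)\le\lambda:=6d(2+\beta\|\sigma_a\|_\infty).
$$

Consequently $\|\psi\|_E\le\lambda\|\psi-\mathcal R\psi\|_E$.

Now let $y=\mathcal C_0^{-1}\mathcal Bv$. The operator $\mathcal C_0^{-1}\mathcal B$ is self-adjoint for the $E$-inner product and commutes with $\mathcal S$. By (2.1), it lies between $0$ and $I-\kappa_t^{-1}\mathcal S^\perp$. Therefore

$$
\|y\|_E^2\le\|v\|_E^2-\kappa_t^{-1}\|\mathcal S^\perp v\|_E^2,\qquad \|\mathcal S^\perp y\|_E\le\|\mathcal S^\perp v\|_E.
$$

Taking $\psi=\mathcal Sy$ and using $\|I-\mathcal R\|_E\le1$, we find

$$
\|y\|_E\le\lambda\|y-\mathcal Ry\|_E+2\lambda\|\mathcal S^\perp v\|_E.
$$

The Cauchy–Schwarz inequality now yields

$$
\|\mathcal Ry\|_E^2\le\|y\|_E^2\le5\kappa_t\lambda^2\big(\|y-\mathcal Ry\|_E^2+\kappa_t^{-1}\|\mathcal S^\perp v\|_E^2\big)\le5\kappa_t\lambda^2\big(\|v\|_E^2-\|\mathcal Ry\|_E^2\big).
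$$

Since $\mathcal Ry=\Gamma_h\mathcal Bv$ and $2(1+5\kappa_t\lambda^2)\le\kappa$, this proves (3.6).

The remaining assertions follow from the contraction principle and Lemma 3.1. ∎

**Theorem 3.5.** *Let $f=\mathcal Bu+q$ and*

$$
A_h=\|u-\Pi u\|_E+2\|f-\Pi f\|_*+\inf_{\psi\in X_h}\|\mathcal Su-\psi\|_a. \tag{3.7}
$$

*Then $\|u-u_h\|_E\le\kappa A_h$.*

*Proof.* We have $u=\Gamma f$. Put $\tilde u=\Gamma\Pi f$ and $\phi_h=\mathcal S\Gamma_hf$. By Lemmas 3.1 and 3.2, both $\|u-\tilde u\|_E$ and $\|\mathcal Su-\mathcal S\tilde u\|_a$ are at most $\|f-\Pi f\|_*$.

By (3.3), $\phi_h$ is the $a$-orthogonal projection of $\mathcal S\tilde u$ onto $X_h$. Moreover,

$$
u-\Gamma_hf=(u-\Pi u)+\Pi(u-\tilde u)+\gamma\Pi\mathcal G(\mathcal S\tilde u-\phi_h).
$$

With (3.2) and $\gamma\le\beta$, this gives $\|u-\Gamma_hf\|_E\le A_h$. Finally,

$$
u-u_h=u-\Gamma_hf+\Gamma_h\mathcal B(u-u_h),
$$

and (3.6) completes the proof. ∎

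All three terms in $A_h$ are best approximation errors. For a fixed medium they tend to zero as the meshes are refined.

### 3.4. The diffusion limit

The next result shows that the discretization does not lock as $\varepsilon\to0$. It uses the classical two-term diffusion expansion. In its setting, $Q$ is proportional to $\sqrt\varepsilon$.

**Proposition 3.6.** *Assume case (A), $\mathcal K=\mathcal S$, $q\in L^2(D)$ and $p\ge1$, and apply the scaling (2.4). Then $\varepsilon^{-1/2}e_{d+1}(u)\to0$ as $\varepsilon\to0$. Moreover, $\limsup_{\varepsilon\to0}\varepsilon^{-1/2}A_h$ tends to zero as $h\to0$ and $\max_l\operatorname{diam}\omega_l\to0$.*

*Proof.* In this proof $\sigma_t$, $\sigma_a$ and $q$ denote the unscaled data, and constants may depend on them. We have $\alpha=\varepsilon\alpha_1$ and $\beta=\beta_1/\varepsilon$, with $\alpha_1,\beta_1$ fixed. Let $\phi_0\in H_0^1(D)$ solve

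$$
\sigma_a\phi_0-d^{-1}\operatorname{div}j_0=q,\qquad j_0=\sigma_t^{-1}\nabla\phi_0.
$$

The function $u_0=\phi_0-\varepsilon s\cdot j_0$ has rank at most $d+1$. We claim that

$$
\|u-u_0\|_E+\|\mathcal Su-\phi_0\|_a=o(\sqrt\varepsilon). \tag{3.8}
$$

Given $\delta>0$, choose $j\in C^\infty(\overline D)^d$ with $\|j-j_0\|_{H(\operatorname{div})}\le\delta$. Then $w=u-\phi_0+\varepsilon s\cdot j$ has inflow values $\varepsilon s\cdot j$, and

$$
(s\cdot\nabla+\mathcal C)w=\varrho:=\sigma_t\,s\cdot(j-j_0)+\varepsilon\big(s\cdot\nabla(s\cdot j)-d^{-1}\operatorname{div}j_0\big).
$$

Since $\mathcal S\varrho=\varepsilon d^{-1}\operatorname{div}(j-j_0)$, we have $\|\varrho\|_*\le C\delta\sqrt\varepsilon+C_j\varepsilon^{3/2}$.

Let $(\cdot,\cdot)_-$ be the inner product on the inflow boundary with weight $|s\cdot\mathbf n|$. The energy identity gives $\kappa^{-1}\|w\|_E^2\le(\varrho,w)+\frac12\|w\|_-^2$. Therefore $\|w\|_E\le C\delta\sqrt\varepsilon+C_j\varepsilon$.

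Put $\psi=\mathcal Sw=\mathcal Su-\phi_0$ and $z=\beta\mathcal G^*\psi$. Thus $(\beta-s\cdot\nabla)z=\beta\psi$, with zero outflow. Green's formula gives

$$
\|\psi\|_a^2=(\mathcal Bw+\varrho,z)+(w,z)_-,
$$

$$
\tfrac12\|z\|_-^2=\beta(\psi-z,z)\le\beta(\psi-z,\psi)=\beta\int M|\hat\psi|^2\le\|\psi\|_a^2.
$$

With (2.3) and (3.2), it follows that $\|\psi\|_a\le\|w\|_E+\|\varrho\|_*+\sqrt2\|w\|_-$. Also $\|u-u_0-w\|_E\le C\delta\sqrt\varepsilon$. Since $\delta$ is arbitrary, (3.8) follows, and with it the first assertion.

By (3.8) and (2.3), replacing $u$ by $u_0$ in (3.7) changes $A_h$ by $o(\sqrt\varepsilon)$. The first two terms are then bounded by $C\sqrt\varepsilon$ times the $L^2$ projection errors of the fixed functions

$$
\phi_0,\qquad s\cdot j_0,\qquad (\alpha_1-\sigma_a)\phi_0+q,\qquad (\beta_1-\sigma_t)\,s\cdot j_0.
$$

For $\chi\in H_0^1(D)$, (3.1) gives $\|\chi\|_a^2\le\alpha\|\chi\|^2+(d\beta)^{-1}\|\nabla\chi\|^2$. So the third term is at most $C\sqrt\varepsilon$ times the $H^1$ distance from $\phi_0$ to $X_h\cap H_0^1(D)$. All these errors vanish under refinement. ∎

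## 4. Inexact iteration and rank control

### 4.1. Inexact solution of the reference problem

Assume $Q>0$, since otherwise $u_h=0$. Fix $0<\eta\le Q/2$ and put

$$
\Lambda=\ln(\kappa Q/\eta),\qquad \tau=\frac{\eta}{2\kappa^2Q}\le\frac1{4\kappa}.
$$

For $v\in H_h$ let $f=\Pi(\mathcal Bv+q)$. Apply $\lceil5d^2\ln(1/\tau)\rceil=O(\Lambda)$ Richardson steps to (3.3), starting from zero and preconditioned with the Galerkin matrix of $b$. By (3.4), the result $\tilde\phi$ satisfies $\|\phi-\tilde\phi\|_a\le\tau\|\phi\|_a$. Define

$$
\widetilde\Phi(v)=\mathcal G_h(\gamma\tilde\phi+f).
$$

**Lemma 4.1.** *For all $v\in H_h$,*

$$
\|\widetilde\Phi(v)-u_h\|_E\le\Big(1-\frac3{4\kappa}\Big)\|v-u_h\|_E+\frac\eta\kappa.
$$

*Proof.* By Lemma 3.2,

$$
\|\widetilde\Phi(v)-\Phi(v)\|_E=\|\gamma\Pi\mathcal G(\tilde\phi-\phi)\|_E\le\tau\|f\|_*.
$$

By (2.3) and Theorem 3.4, $\|f\|_*\le\|v\|_E+Q\le\|v-u_h\|_E+2\kappa Q$. Combine these bounds with (3.6). ∎

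### 4.2. Rank-controlled iteration

A Gaussian matrix here has independent standard normal entries. We use two identities from [8, Section 10]. For Gaussian $\boldsymbol\Omega$ and fixed $\mathbf A_1,\mathbf A_2$,

$$
\mathbb E\|\mathbf A_1\boldsymbol\Omega\mathbf A_2\|_F^2=\|\mathbf A_1\|_F^2\|\mathbf A_2\|_F^2.
$$

If $\boldsymbol\Omega$ has size $r\times R$ with $R\ge r+2$, its pseudoinverse satisfies $\mathbb E\|\boldsymbol\Omega^\dagger\|_F^2=r/(R-r-1)$.

The next lemma adapts the argument of [8] to measure the distance to an arbitrary low-rank matrix.

**Lemma 4.2.** *Let $\mathbf Z,\mathbf A\in\mathbb R^{J\times N}$ with $\operatorname{rank}\mathbf A\le r$, and let $R\ge r+2$. Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf Z\boldsymbol\Omega$, where $\boldsymbol\Omega\in\mathbb R^{N\times R}$ is Gaussian. Then*

$$
\big(\mathbb E\|\mathbf P\mathbf Z-\mathbf A\|_F^2\big)^{1/2}\le\Big(1+\sqrt{\frac r{R-r-1}}\Big)\|\mathbf Z-\mathbf A\|_F.
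$$

*Proof.* Let $[\mathbf Y_1,\mathbf Y_2]$ be an orthogonal matrix such that the columns of $\mathbf Y_1$ span the row space of $\mathbf A$. With $\mathbf E=\mathbf Z-\mathbf A$ and $\mathbf P^\perp=\mathbf I-\mathbf P$,

$$
\mathbf P\mathbf Z-\mathbf A=\big(\mathbf P\mathbf E+\mathbf P^\perp\mathbf E\mathbf Y_1\mathbf Y_1^T\big)-\mathbf P^\perp\mathbf Z\mathbf Y_1\mathbf Y_1^T.
$$

The two terms in the bracket are orthogonal, so the bracket has norm at most $\|\mathbf E\|_F$.

The matrices $\boldsymbol\Omega_i=\mathbf Y_i^T\boldsymbol\Omega$ are independent and Gaussian, and $\boldsymbol\Omega_1$ has full row rank almost surely. From $\mathbf P^\perp\mathbf Z\boldsymbol\Omega=0$ and $\mathbf A\mathbf Y_2=0$ we get

$$
\mathbf P^\perp\mathbf Z\mathbf Y_1=-\mathbf P^\perp\mathbf E\mathbf Y_2\boldsymbol\Omega_2\boldsymbol\Omega_1^\dagger.
$$

By the two identities, the expected squared norm of this matrix is at most $\|\mathbf E\|_F^2\,r/(R-r-1)$. Minkowski's inequality concludes the proof. ∎

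**Algorithm 1.** *Input:* a rank $r\ge1$ and a tolerance $\eta\in(0,Q/2]$.

1. Set $R=\lceil16\kappa^2r\rceil+r+1$, $k^*=\lceil2\kappa\Lambda\rceil$ and $\mathbf V_0=0$.
2. For $k=0,\dots,k^*-1$:
   - (a) Form (2.8) with $\mathbf V=\mathbf V_k$ in factored form, and compute the coefficient vector $\tilde{\boldsymbol\phi}$ of $\tilde\phi$.
   - (b) Let $\mathbf Z=\mathbf G(\mathbf F+\gamma\tilde{\boldsymbol\phi}\mathbf e^T)$. This is the matrix of $\widetilde\Phi(v_k)$, and it is never formed.
   - (c) Draw a new Gaussian $\boldsymbol\Omega\in\mathbb R^{N\times R}$, and compute an orthonormal basis $\mathbf X$ of the range of $\mathbf Z\mathbf D\boldsymbol\Omega$.
   - (d) Set $\mathbf V_{k+1}=\mathbf X(\mathbf Z^T\mathbf X)^T$.
3. Return a best approximation $v$ of rank at most $r$ to $v_{k^*}$ in $\|\cdot\|_E$.

**Theorem 4.3.** *All iterates have rank at most $R\le19\kappa^2r$, and*

$$
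\big(\mathbb E\|v_{k^*}-u_h\|_E^2\big)^{1/2}\le\tfrac92\kappa\,e_r(u_h)+\tfrac72\eta.
$$

*Proof.* The rank bound holds by construction. Let $\Delta_k=(\mathbb E\|v_k-u_h\|_E^2)^{1/2}$.

Condition on $v_k$ and apply Lemma 4.2 to $\mathbf Z\mathbf D$. For $\mathbf A$ we take the rank-$r$ truncated SVD of $\mathbf U_h\mathbf D$, where $\mathbf U_h$ represents $u_h$. Since $r/(R-r-1)\le(4\kappa)^{-2}$, Lemma 4.1 gives

$$
\begin{aligned}
\Delta_{k+1}&\le e_r(u_h)+\Big(1+\frac1{4\kappa}\Big)\Big[\Big(1-\frac3{4\kappa}\Big)\Delta_k+\frac\eta\kappa+e_r(u_h)\Big]\\
&\le\Big(1-\frac1{2\kappa}\Big)\Delta_k+\frac94e_r(u_h)+\frac{5\eta}{4\kappa}.
\end{aligned}
$$

With $\Delta_0\le\kappa Q$, this yields

$$
\Delta_k\le e^{-k/(2\kappa)}\kappa Q+\tfrac92\kappa e_r(u_h)+\tfrac52\eta.
$$

For $k=k^*$ the first term is at most $\eta$. ∎

## 5. Numerical realization

We count exact arithmetic operations and Gaussian samples. The nonzero entries of the mass matrices and of the $T^{\mu\mu'}$ are part of the input. For discrete ordinates, each entry of $T^{\mu\mu'}$ is an elementary integral along a ray.

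We assume that $\mathbf F_q$ is given as a sum of $r_q$ rank-one terms, and that a product with $\mathbf K$ costs $c_K$ operations. For isotropic scattering, $c_K=O(N)$. Put

$$
L=J\log(2J)+nN.
$$

### 5.1. Partial contractions of the transport operator

**Lemma 5.1.** *Let $\mathbf Z=\mathbf G(\mathbf x\mathbf y^T)$ with $\mathbf x\in\mathbb R^J$ and $\mathbf y\in\mathbb R^N$. For any $\mathbf v\in\mathbb R^N$ and $\mathbf w\in\mathbb R^J$, the products $\mathbf Z\mathbf v$ and $\mathbf Z^T\mathbf w$ can be computed in $O(L)$ operations.*

*Proof.* Let $\odot$ denote the entrywise product. By (2.9),

$$
(\mathbf Z\mathbf v)_{i,\mu}=\sum_{\mu'}\sum_{i'}\big[T^{\mu\mu'}(\mathbf y\odot\mathbf v)\big]_{i-i'}\,\mathbf x_{i',\mu'}.
$$

For each pair $\mu,\mu'$, this is a sparse matrix-vector product followed by a discrete convolution. Likewise,

$$
\mathbf Z^T\mathbf w=\mathbf y\odot\sum_{\mu,\mu'}(T^{\mu\mu'})^T\mathbf c^{\mu\mu'},\qquad \mathbf c^{\mu\mu'}_k=\sum_{i'}\mathbf w_{i'+k,\mu}\,\mathbf x_{i',\mu'},
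$$

where entries outside the grid are zero. This is a discrete correlation followed by a sparse product.

The sparse products cost $O(J+nN)$ by Lemma 2.3. The convolutions and correlations cost $O(J\log(2J))$ by zero-padded FFTs. ∎

### 5.2. The scalar flux equation

**Lemma 5.2.** *One preconditioned Richardson step for (3.3) costs $O(L)$ operations, once the right-hand side is known.*

*Proof.* The Galerkin matrix of $a$ maps $\boldsymbol\phi$ to $\beta\boldsymbol\phi-\beta\gamma\,\mathbf G(\boldsymbol\phi\mathbf e^T)\mathbf e$. Lemma 5.1 applies to this product.

To invert the matrix of $b$, extend functions oddly in each variable to the torus $(\mathbb R/2\mathbb Z)^d$. On such extensions, $2^db$ agrees with the translation-invariant form whose symbol is $\alpha+\gamma\sum_im(\xi_i)$.

The Galerkin matrix of that form on the periodic version of $X_h$ is positive definite and $d$-level block circulant, with blocks of size $(p+1)^d$. Its entries are explicit, because $1-m$ is the symbol of the periodic kernel

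$$
\frac{\beta\cosh\big(\beta(1-|x|)\big)}{2\sinh\beta},\qquad |x|\le1.
$$

The FFT therefore solves the periodic system in $O(J\log(2J))$ operations. The form is invariant under coordinate reflections, so an odd right-hand side has an odd solution. Its restriction to $D$ solves the system for $b$. ∎

### 5.3. Computational complexity and storage requirements

Put

$$
W(R)=\big(R^2+Rr_q+\Lambda\big)L+Rc_K.
$$

**Theorem 5.3 (main result).** *Let Assumption 2.1 hold, with $\alpha$ and $\kappa$ from case (A), (B) or (C), and use the discretization of Section 2.3. For every $r\ge1$ and $0<\eta\le Q/2$, Algorithm 1 returns $v\in H_h$ of rank at most $r$ such that*

$$
\big(\mathbb E\|u-v\|_E^2\big)^{1/2}\le10\kappa\,e_r(u)+11\kappa^2A_h+7\eta.
$$

*All iterates have rank at most $R\le19\kappa^2r$. The algorithm uses $O(\kappa\Lambda\,W(R))$ operations. Besides $\mathbf K$, it stores $O((R+r_q)(J+N)+nN)$ numbers.*

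*In particular, if $N=O(n^{d-1})$, $r_q=O(r)$ and $c_K=O(J)$, the operation count is*

$$
O\big(\kappa^5r^2J\log(2J)\,\Lambda^2\big).
$$

*In cases (A) and (B), the constant $\kappa$ is invariant under the diffusive scaling (2.4).*

*Proof.* Step 3 gives

$$
\|v-v_{k^*}\|_E=e_r(v_{k^*})\le e_r(u_h)+\|v_{k^*}-u_h\|_E.
$$

By Theorem 4.3, the root mean square of $\|v-u_h\|_E$ is therefore at most $10\kappa e_r(u_h)+7\eta$. Theorem 3.5 gives $\|u-u_h\|_E\le\kappa A_h$, and hence $e_r(u_h)\le e_r(u)+\kappa A_h$. This proves the error bound.

Consider one pass through step 2.

- The matrix $\mathbf F$ is a sum of at most $2R+1+r_q$ rank-one terms. Forming its factors costs $O(R(J+N+c_K))$.
- The right-hand side $\beta\,\mathbf G(\mathbf F)\mathbf e$ of (3.3) costs $O((R+r_q)L)$ by Lemma 5.1.
- The scalar solve costs $O(\Lambda L)$ by Lemma 5.2.
- Steps (c) and (d) need at most $2R$ products with $\mathbf Z$ or $\mathbf Z^T$. Each costs $O((R+r_q)L)$.
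- Orthogonalization costs $O(JR^2)$.

The total is $O(W(R))$, and there are $O(\kappa\Lambda)$ passes. The final SVD is computed from the factors in $O((J+N)R^2)$ operations. Only the factors, the sparse matrices and $O(J)$ numbers of FFT data are stored. ∎

### 5.4. Inexact residuals and adaptive choice of the rank

Let $r^*(\zeta)=\min\{r\ge0:e_r(u_h)\le\zeta\}$. Given a tolerance $0<\zeta\le Q$ and a failure probability $0<\delta<1$, set

$$
\eta=\frac\zeta{720\kappa},\qquad \ell=\lceil\log_2(2/\delta)\rceil,\qquad t=\Big\lceil8\ln\frac{4\ell(1+\lceil\log_2N\rceil)}\delta\Big\rceil.
$$

**Algorithm 2.** For $r=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, perform the following $\ell$ times, independently.

1. Run steps 1 and 2 of Algorithm 1, obtaining $w=v_{k^*}$ with matrix $\mathbf V$.
2. Let $\mathbf Z$ represent $\widetilde\Phi(w)$. Draw a Gaussian $\boldsymbol\Omega\in\mathbb R^{N\times t}$ and compute $\hat\rho=t^{-1/2}\|(\mathbf Z-\mathbf V)\mathbf D\boldsymbol\Omega\|_F$.
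3. If $\hat\rho\le66\eta$, stop and return a function $v$ of least rank with $\|v-w\|_E\le3\zeta/4$, obtained by SVD.

If no run is accepted, report failure.

**Theorem 5.4.** *Under the hypotheses of Theorem 5.3, let*

$$
\bar r=\max\Big\{1,\ r^*\Big(\frac{\zeta}{720\kappa^2}\Big)\Big\},\qquad \bar R=38\kappa^2\bar r.
$$

*With probability at least $1-\delta$, Algorithm 2 returns $v$ with*

$$
\|v-u_h\|_E\le\zeta,\qquad\operatorname{rank}v\le r^*(\zeta/2).
$$

*On the same event, all iterates have rank at most $\bar R$, and the number of operations is $O\big(\ell\log(2\bar r)(\kappa\Lambda+t)\,W(\bar R)\big)$.*

*Proof.* Put $\rho=\|\widetilde\Phi(w)-w\|_E$. Lemma 4.1 implies

$$
\|w-u_h\|_E\le\tfrac43(\kappa\rho+\eta),\qquad \rho\le2\|w-u_h\|_E+\eta. \tag{5.1}
$$

We use [13, Lemma 1]. For independent standard normal $Y_i$, weights $a_i\ge0$ and $x>0$, the sum $\sum a_i(Y_i^2-1)$ exceeds $2|a|_2\sqrt x+2|a|_\infty x$ with probability at most $e^{-x}$. It falls below $-2|a|_2\sqrt x$ with probability at most $e^{-x}$.

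If $\rho=0$, then $\hat\rho=0$. Otherwise, conditionally on $w$, the quantity $\hat\rho^2/\rho^2-1$ is such a sum, with $|a|_\infty\le1/t$ and $|a|_2\le t^{-1/2}$. Taking $x=t/8$ shows that

$$
\rho/2\le\hat\rho\le2\rho
$$

except with probability $2e^{-t/8}$. By the choice of $t$, this holds in all tests simultaneously with probability at least $1-\delta/2$.

Since $\bar r\le N$, the list of ranks contains a first value $r\ge\bar r$. It satisfies $r\le2\bar r$ and $e_r(u_h)\le\eta/\kappa$. By Theorem 4.3 and Markov's inequality, each run at this rank achieves $\|w-u_h\|_E\le16\eta$ with probability at least $3/4$. At least one of the $\ell$ runs does so, except with probability $4^{-\ell}\le\delta/2$.

Suppose that both good events occur. For such a run, (5.1) gives $\rho\le33\eta$, hence $\hat\rho\le66\eta$. The algorithm therefore stops at this rank or earlier.

Any accepted $w$ has $\rho\le132\eta$. By (5.1),

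$$
\|w-u_h\|_E\le178\kappa\eta\le\zeta/4.
$$

Thus $\|v-u_h\|_E\le\zeta$. Also $e_{r^*(\zeta/2)}(w)\le3\zeta/4$, which gives the rank bound.

There are $O(\ell\log(2\bar r))$ runs. Each costs $O(\kappa\Lambda W(\bar R))$ for the iteration and $O(tW(\bar R))$ for the test. ∎

## 6. Conclusions and possible extensions

We have obtained a low-rank solver for multidimensional radiative transfer with simultaneous bounds on error, ranks and total cost. The bounds refer to the best low-rank approximation of the intensity itself. They hold for rough media and anisotropic scattering, and their constants are independent of the Knudsen number in cases (A) and (B).

Two further problems reduce directly to the one treated here. A convex domain contained in $D$ can be surrounded by void and handled by case (C); the ranks then refer to the extended solution. Inflow data with a rank-$r_b$ lifting whose spatial factors lie in $H^1(D)$ can be moved to the source. This raises the rank of the source by at most $(d+2)r_b$.

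The results have limitations. They do not assert that $e_r(u)$ decays quickly, only that the algorithm exploits whatever decay is present. They are proved in exact arithmetic for the discretization (2.7), and they rely on a uniform spatial grid. We have not optimized the constants, and we report no numerical experiments. The dependence on $\kappa$ is polynomial, so the bounds deteriorate for media that combine optically thick regions with near-voids. Removing this dependence, and treating unstructured meshes, remain open.
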